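\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}

\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newenvironment{proof}{\noindent {\sl Proof\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}

\begin{document}

\title{\bf Approximate Revenue from a Finite Grid of Payments:\\ a Short Proof for Single-crossing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller offers one indivisible good to one buyer, whose continuous and monotone preference lies in a closed interval of a rich single-crossing domain. By a theorem of \citet{GosB}, the expected revenue of any strategy-proof and individually rational mechanism can be secured, up to an arbitrarily small loss, by such a mechanism with finite range. We give a short proof from the definitions. It also gives more: for every $\delta>0$, a finite menu priced in multiples of $\delta$ loses at most $\delta$ at every preference, and hence under every prior.
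\end{abstract}

Key words: strategy-proof, single-crossing, finite range, revenue approximation

\section{\bf Introduction}

A seller owns an indivisible good and faces a single buyer. A mechanism turns the buyer's report of her preference into a payment $t$ and a probability $q$ of receiving the good. The preference is continuous and monotone, need not be quasilinear, and is known by the seller to lie in a closed interval of a rich single-crossing domain. Theorem 3.1 of \citet{GosB} says that, among strategy-proof and individually rational mechanisms, insisting on a finite range costs the seller arbitrarily little expected revenue. Our purpose is to prove this theorem more simply.

The proof in \citet{GosB} approximates the payment function by simple functions and locates the preferences at which they jump. It then uses richness to find a second list of preferences, indifferent between consecutive bundles, interlaces the two lists, and applies the monotone convergence theorem. It relies on the topology of the domain and on a monotonicity lemma, both from \citet{GosA}. Discontinuous mechanisms form a separate case, in which one inequality needs repair (see Section \ref{sec:con}).

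Our proof has two steps. $(1)$ At each payment $0,\delta,2\delta,\ldots$ offer the largest probability that would tempt no preference away from the given mechanism. $(2)$ If a buyer choosing from this menu paid more than $\delta$ below her old payment, then moving along her indifference curve to the next payment would reveal a dearer item that she likes at least as much. The argument takes no limits, constructs no threshold preferences, and does not distinguish continuous from discontinuous mechanisms. The prior enters only when a pointwise inequality is integrated at the end.

The ingredients have precedents. Replacing a mechanism by a menu is the taxation principle \citep{Hammond,Rochet}. Our menu is taken from an ordinal version of the tariff implemented by a utility profile in \citet{NS}. Lemma \ref{lemma:sort} is the familiar sorting condition, in the ordinal form of \citet{MS}. Step $(2)$ is close to the fact that single-crossing preferences are single-peaked along a menu of chosen options; see Corollary 1 of \citet{YD}. For quasilinear preferences, the appendix of \citet{Yang} places a grid on a one-dimensional type space and extends mechanisms from the grid by increasing differences. Also under quasilinearity, but without single-crossing, \citet{MP} and \citet{BGN} control the effect of discretization by discounting prices, and the latter also round prices to a grid. Here no discount is needed.

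Section \ref{sec:pre} recalls the model and proves the sorting condition. The theorem is in Section \ref{sec:result}, and Section \ref{sec:con} comments on the construction.

\section{\bf Preliminaries}
\label{sec:pre}

We use the model of \citet{GosB}. A bundle is a pair $(t,q)\in\mathbb{Z}=[0,\infty[\times[0,1]$. One bundle is {\bf cheaper} than another if its payment $t$ is strictly smaller. We write $x<y$ if both coordinates of $x$ are strictly smaller than those of $y$. A preference $R$ is a complete and transitive relation on $\mathbb{Z}$, with strict part $P$ and indifference $I$. Its contour sets are $UC(R,z)=\{x\mid x\,R\,z\}$ and $LC(R,z)=\{x\mid z\,R\,x\}$.

\begin{defn}[CM Preference]\rm
A preference is {\bf CM} if its contour sets are closed, and if lowering $t$ at fixed $q$, or raising $q$ at fixed $t$, always gives a strictly better bundle.
\end{defn}

\noindent A line segment is connected and is covered by the closed sets $UC(R,z)$ and $LC(R,z)$. So for a CM preference,
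\begin{equation}
\label{eq:ivt}
\text{if } x\,R\,z\,R\,y, \text{ then } w\,I\,z \text{ for some } w \text{ on the segment from } x \text{ to } y.
\end{equation}

\begin{defn}[Rich Single-crossing Domain]\rm
A set of CM preferences is a {\bf single-crossing domain} if no two of its members are both indifferent between the same two distinct bundles. It is {\bf rich} if, whenever $x<y$, some member is indifferent between $x$ and $y$. For distinct members, $R'\prec R''$ means that for all bundles $x,y$,
\begin{equation}
\label{eq:order}
x<y \text{ and } x\,R''\,y \quad\Longrightarrow\quad x\,R'\,y .
\end{equation}
\end{defn}

\noindent The relation $\prec$ orders such a domain linearly \citep{GosA}. This fact belongs to the setting, since the statement of the theorem refers to intervals and to the order topology, and it is the only fact about the domain that we borrow. Fix a closed interval $[\underline{R},\overline{R}]$ of a rich single-crossing domain.

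\begin{defn}\rm
A {\bf mechanism} is a map $F=(t_F,q_F):[\underline{R},\overline{R}]\to\mathbb{Z}$, with range $Rn(F)$. It is {\bf strategy-proof} if $F(R)\,R\,F(R')$ for all $R,R'$, and {\bf individually rational} if $F(R)\,R\,(0,0)$ for all $R$.
\end{defn}

\begin{lemma}\rm
\label{lemma:sort}
Let $R'\prec R''$ and let $x$ be cheaper than $y$. Then $x\,R''\,y$ implies $x\,P'\,y$; equivalently, $y\,R'\,x$ implies $y\,P''\,x$. In particular, $t_F$ is nondecreasing for every strategy-proof $F$.
\end{lemma}

\begin{proof}
Let $x=(t,q)$ and $y=(t',q')$, with $t<t'$ and $x\,R''\,y$. If $q\geq q'$, monotonicity gives $x\,P'\,y$. Otherwise $x\,R''\,y\,P''\,(t',q)$, so \eqref{eq:ivt} gives $w=(s,q)$ with $t\leq s<t'$ and $w\,I''\,y$. Then $w\,R'\,y$ by \eqref{eq:order}, and single-crossing excludes $w\,I'\,y$. Hence $x\,R'\,w\,P'\,y$.

If $F$ is strategy-proof and $F(R'')$ were cheaper than $F(R')$, this would give $F(R'')\,P'\,F(R')$, a contradiction.
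\end{proof}

\section{\bf The Result}
\label{sec:result}

Let $\mu$ be any probability measure on the Borel sets of the order topology of $[\underline{R},\overline{R}]$. The expected revenue of a strategy-proof mechanism is $E[F]=\int t_F\,d\mu$. It is well defined because $t_F$, being nondecreasing, is measurable and bounded by $t_F(\overline{R})$.\footnote{The set $\{R\mid t_F(R)>a\}$ is a closed interval if it has a least element, and is a union of open rays otherwise.}

\begin{theorem}\rm
\label{thm:result}
Let $F:[\underline{R},\overline{R}]\to\mathbb{Z}$ be strategy-proof and individually rational, and let $\delta>0$. There is a strategy-proof and individually rational mechanism $G$, with at most $1+t_F(\overline{R})/\delta$ bundles in its range, such that
\[
t_G(R)\geq t_F(R)-\delta\qquad\text{for all } R\in[\underline{R},\overline{R}].
\]
In particular, $E[F]-E[G]\leq\delta$ for every $\mu$.
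\end{theorem}

\begin{proof}
{\bf Step $1$: the menu.} Let
\[
A=\{z\in\mathbb{Z}\mid F(R)\,R\,z \text{ for all } R\in[\underline{R},\overline{R}]\}.
\]
This set is closed, as an intersection of lower contour sets. It contains every bundle $(t,0)$, by individual rationality and monotonicity. So for each integer $k$ with $0\leq k\delta\leq t_F(\overline{R})$ there is a largest $q_k$ such that $z_k=(k\delta,q_k)\in A$.

Let $G(R)$ be the $R$-best of the bundles $z_k$, with ties broken toward the largest $k$. Every preference receives a best item of the same menu, so $G$ is strategy-proof. It is individually rational because $G(R)\,R\,z_0\,R\,(0,0)$.

\medskip

\noindent{\bf Step $2$: the payments.} Let $G(R)=z_k$, put $p=(k+1)\delta$, and suppose that $p<t_F(R)$. Then $z_{k+1}$ is on the menu, since $t_F(R)\leq t_F(\overline{R})$. By monotonicity and $z_k\in A$,
\[
(p,1)\;P\;F(R)\;R\;z_k\;P\;(p,0).
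\]
So \eqref{eq:ivt} gives a bundle $y=(p,q)$ with $y\,I\,z_k$, and thus $F(R)\,R\,y$. Since $z_k$ is cheaper than $y$, and $y$ is cheaper than $F(R)$, Lemma \ref{lemma:sort} gives the strict comparisons in
\[
F(R')\;R'\;z_k\;P'\;y \quad\text{for } R'\prec R,
\qquad\qquad
F(R'')\;R''\;F(R)\;P''\;y \quad\text{for } R\prec R''.
\]
The weak comparisons hold because $z_k\in A$ and $F$ is strategy-proof. Hence $y\in A$, so $q\leq q_{k+1}$ and $z_{k+1}\,R\,y\,I\,z_k$. This contradicts the choice of $G(R)$. Therefore $t_F(R)\leq p=t_G(R)+\delta$, and integrating gives $E[F]-E[G]\leq\delta$.
\end{proof}

\noindent Taking $\delta<\epsilon$ gives $E[F]-E[G]<\epsilon$, which is the conclusion of Theorem 3.1 of \citet{GosB}. That theorem also assumes that $\mu$ is non-atomic and positive on non-degenerate intervals, and that $F$ earns strictly more than its finite range competitors. We have used none of these assumptions. The corollary of that paper follows as well.

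\begin{cor}\rm
Among strategy-proof and individually rational mechanisms on $[\underline{R},\overline{R}]$, any mechanism that maximizes expected revenue over those with finite range maximizes it over all of them.
\end{cor}

\begin{proof}
Let $F^*$ be such a mechanism, and let $F$ be strategy-proof and individually rational. For every $\delta>0$, Theorem \ref{thm:result} gives a $G$ with $E[F]\leq E[G]+\delta\leq E[F^*]+\delta$.
\end{proof}

\section{\bf Concluding Remarks}
\label{sec:con}

The bundles $z_k$ need not lie in $Rn(F)$, and this is why jumps of $F$ need no attention. A finite menu inside $Rn(F)$ cannot always give the pointwise bound. Take the preferences $\theta q-t$ with $\theta\in[1,2]$, and let
\[
F(1)=(0,0),\qquad F(\theta)=\Big(\frac{\theta^2+1}{4},\frac{\theta}{2}\Big)\quad\text{for }\theta>1.
\]
A report $s>1$ gives type $\theta$ the utility $\big(\theta^2-1-(s-\theta)^2\big)/4$, so $F$ is strategy-proof and individually rational. Every $\theta>1$ pays more than $1/2$. However, type $1$ strictly prefers $(0,0)$ to each other bundle in $Rn(F)$. Under any individually rational mechanism whose range is a finite subset of $Rn(F)$, all types close enough to $1$ therefore pay nothing.

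Step 3 of the proof in \citet{GosB} uses such a mechanism and asserts that its payments dominate a dyadic simple function approximating $t_F$. In the example that function is at least $1/2$ for all $\theta>1$, so the assertion fails. The theorem stated there is nevertheless correct, as Theorem \ref{thm:result} shows.

\begin{thebibliography}{99}

\bibitem[Babaioff et al.(2017)]{BGN}
\textsc{Babaioff, M., Gonczarowski, Y. A., and Nisan, N.}, 2017: ``The Menu-Size Complexity of Revenue Approximation,'' \emph{Proceedings of STOC 2017}; arXiv:1604.06580.

\bibitem[Goswami(2024a)]{GosA}
\textsc{Goswami, M. P.}, 2024a: ``Strategy-proof Selling: a Geometric Approach,'' arXiv:2406.12279.

\bibitem[Goswami(2024b)]{GosB}
\textsc{Goswami, M. P.}, 2024b: ``Approximate Revenue from Finite Range Mechanisms,'' arXiv:2412.08342.

\bibitem[Hammond(1979)]{Hammond}
\textsc{Hammond, P. J.}, 1979: ``Straightforward Individual Incentive Compatibility in Large Economies,'' \emph{Review of Economic Studies}, 46, 263--282.

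\bibitem[Madar\'asz and Prat(2017)]{MP}
\textsc{Madar\'asz, K., and Prat, A.}, 2017: ``Sellers with Misspecified Models,'' \emph{Review of Economic Studies}, 84, 790--815.

\bibitem[Milgrom and Shannon(1994)]{MS}
\textsc{Milgrom, P., and Shannon, C.}, 1994: ``Monotone Comparative Statics,'' \emph{Econometrica}, 62, 157--180.

\bibitem[N\"oldeke and Samuelson(2018)]{NS}
\textsc{N\"oldeke, G., and Samuelson, L.}, 2018: ``The Implementation Duality,'' \emph{Econometrica}, 86, 1283--1324.

\bibitem[Rochet(1985)]{Rochet}
\textsc{Rochet, J.-C.}, 1985: ``The Taxation Principle and Multi-time Hamilton--Jacobi Equations,'' \emph{Journal of Mathematical Economics}, 14, 113--128.

\bibitem[Yang(2021)]{Yang}
\textsc{Yang, F.}, 2021: ``Costly Multidimensional Screening,'' arXiv:2109.00487.

\bibitem[Yang and Dworczak(2026)]{YD}
\textsc{Yang, F., and Dworczak, P.}, 2026: ``Searchable Menus,'' arXiv:2608.17446.

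\end{thebibliography}

\end{document}
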